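# A cube root bandwidth law for the conditional expected shortfall

Claude

*Autonomous unpublished manuscript*

**Abstract**

The usual kernel estimators of the conditional expected shortfall (CES) use the same covariate bandwidth for moderate and for very large losses. We ask how the bandwidth should depend on the loss level, for a scalar covariate at an interior point. We propose to estimate the probability of exceeding $y$ by the weighted Nadaraya-Watson method with the uniform kernel and a bandwidth proportional to $\{\int_q^yF(v|x_0)dv\}^{1/3}$, where $q$ is the conditional value-at-risk. Under α-mixing and smoothness of the tail probabilities in the covariate, the resulting estimator is asymptotically normal at the rate $n^{-2/5}$, under tail conditions that allow infinite variance. For independent observations and tail probabilities of bounded relative curvature, we find the exact local asymptotic minimax length of equal-tailed fixed-length confidence intervals. The rate $n^{-2/5}$ is then possible if and only if the upper tail has a moment of order $5/3$. In that case the proposed estimator attains the exact constant, and the weighted Nadaraya-Watson and double kernel estimators with compactly supported kernels do not.

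*Keywords*: α-mixing; conditional expected shortfall; exact minimax constant; variable bandwidth; weighted Nadaraya-Watson estimation.

*JEL classification numbers*: C13, C14, C22.

## 1 Introduction

This paper studies how the amount of smoothing in a nonparametric estimator of the conditional expected shortfall (CES) should vary with the size of the loss. The CES is the conditional value-at-risk plus a multiple of an integral of conditional tail probabilities. Each of these probabilities is a regression function of its own, and the data carry less information about it as the level rises. It is therefore natural to ask whether they should share a bandwidth.

In the standard estimators they do. Scaillet (2005) and Cai and Wang (2008) used one bandwidth for the covariate and a second one to smooth the response. Kato (2012) introduced the weighted Nadaraya-Watson (WNW) estimator of the CES, built on the weights of Hall et al. (1999). He found that smoothing the response brings no clear benefit, as Chen (2008) had found in the unconditional case. Olma (2021) proposed a local linear estimator that has the same asymptotic variance and also works at boundary points. The normal limits of Kato and Olma require more than two moments. For losses with infinite variance, Linton and Xiao (2013) obtained stable limits at slower rates, and Hill (2015) restored normality in the unconditional problem by tail trimming.

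Variable bandwidths have a long history in other problems. Abramson (1982) gave the square root law for density estimation, and Yu and Jones (1998) adjusted the bandwidth to the quantile level. The idea closest to ours is due to Cheng and Hall (2002). They let the bandwidth at each observation of a local linear regression depend on a power of its absolute residual, and found that the power $2/3$ is best for reducing variance. They noted that this gain holds for individual regression functions and not uniformly over the smoothness class.

We show that the question for the CES has an explicit answer. The kernel should be uniform, and the cube of the bandwidth should be proportional to the integral of the conditional distribution function from the value-at-risk up to the level. We prove three results, all for a scalar covariate and an interior point.

1. Under α-mixing and smoothness of the tail probabilities in the covariate, the plug-in version of this rule is asymptotically normal at the rate $n^{-2/5}$. For independent or Markov data, a tail condition of order $5/3$ suffices.
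2. For independent data with tail probabilities of bounded relative curvature, we compute the exact local asymptotic minimax length of equal-tailed fixed-length confidence intervals, over all estimators. It is of order $n^{-2/5}$ if and only if the upper tail has a moment of order $5/3$. The rule, with a suitable scale constant, then attains it.
3. In the same setting, the WNW and double kernel estimators are strictly suboptimal for all compactly supported kernels and all vanishing nonrandom bandwidths. They lose at least an explicit factor, which is infinite when the variance of the excess loss is infinite.

Our smoothness class is modelled on the Taylor class of Sacks and Ylvisaker (1978) and Fan (1993). That a pair of least favorable hypotheses can give an exact bound for one-sided inference is known from Donoho (1994) and Armstrong and Kolesár (2018). The contribution here is the closed-form solution of the extremal problem for the CES, and the results that follow from it.

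Section 2 defines the estimator. Section 3 states its limit distribution and its optimality. Section 4 treats the single bandwidth estimators. All proofs are in the Appendix.

## 2 Preliminaries

### 2.1 The CES as an integral of tail probabilities

Let $Y$ be a loss and $X$ a scalar covariate. Let $F(y|x)$ be the conditional distribution function and put $S(y|x)=1-F(y|x)$. Fix $x_0$ and $p\in(0,1)$. We write $F(y)=F(y|x_0)$ and $S(y)=S(y|x_0)$, and let $q$ be the lower $(1-p)$-quantile of $F$. The CES at level $p$ is
$$
m=q+p^{-1}\int_q^\infty S(y)dy.
$$
Our results are expressed through
$$
D(y)=\int_q^{y\vee q}F(v)dv,\qquad J=\int_q^\infty S(y)D(y)^{2/3}dy.
$$
For $y\ge q$ we have $(1-p)(y-q)\le D(y)\le y-q$. Hence $J<\infty$ if and only if $\mathrm E[Y_+^{5/3}|X=x_0]<\infty$.

### 2.2 Proposed estimator

We observe $(Y_t,X_t)$, $t=1,\dots,n$. For $b>0$, let the weights $w_t(b)$ vanish when $|X_t-x_0|>b$, and let the remaining weights maximize $\sum\log w_t(b)$ subject to
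$$
\sum_tw_t(b)=1,\qquad \sum_tw_t(b)(X_t-x_0)=0. \tag{1}
$$
These are the normalized WNW weights for the uniform kernel. Any estimator below is set to zero if the weights it needs do not exist. Put
$$
\widehat S_b(y)=\sum_tw_t(b)I(Y_t>y).
$$

Let $h=an^{-1/5}$ with $a>0$ fixed, and let $d_n=1/\log n$. Let $\widehat q$ be the lower $(1-p)$-quantile of $1-\widehat S_h$, and define
$$
\widehat D(y)=\int_{\widehat q}^{y\vee\widehat q}\{1-\widehat S_h(v)\}dv,\qquad
\widehat b(y)=\min\big[b_0,\ h\{d_n+\widehat D(y)\}^{1/3}\big],
$$
where $b_0>0$ is the radius of the neighborhood on which the conditions of Section 3 hold. The proposed estimator is
$$
\check m=\widehat q+p^{-1}\int_{\widehat q}^\infty\widehat S_{\widehat b(y)}(y)dy. \tag{2}
$$

The following informal calculation motivates (2). Let $g$ be the density of $X$, and suppose that $|\partial_x^2S(y|x_0)|\le LS(y)$. With an increasing bandwidth function $b(y)$, the largest bias and the variance are approximately
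$$
\frac L{6p}\int_q^\infty S(y)b(y)^2dy\qquad\text{and}\qquad\frac1{np^2g(x_0)}\int_q^\infty\frac{S(y)D(y)}{b(y)}dy.
$$
Any positive combination of the two is minimized, level by level, by $b^3\propto D$.

The uniform kernel is less surprising than it may look. For small $p$ we have $D(y)\approx y-q$, and
$$
\int_0^s\frac{I(|u|\le v^{1/3})}{2v^{1/3}}dv=\frac34(s^{2/3}-u^2)_+ .
$$
So an excess loss of size $s$ effectively receives an Epanechnikov kernel with bandwidth $hs^{1/3}$.

## 3 Sampling properties

Let $\mathcal X=[x_0-b_0,x_0+b_0]$. We use the following conditions.

**(A1)** The process $(Y_t,X_t)$ is stationary and α-mixing, with $\sum_j\alpha(j)^\delta<\infty$ for some $\delta\in(0,1/3]$. The density $g$ is positive and Lipschitz on $\mathcal X$. The densities of $(X_1,X_{1+j})$ are bounded on $\mathcal X^2$ uniformly in $j\ge1$.

**(A2)** There are a function $\dot S$ and a bounded nonincreasing function $M$ such that, with
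$$
R(y,x)=S(y|x)-S(y)-(x-x_0)\dot S(y),
$$
we have $S(y|x)\le M(y)$ and $|R(y,x)|\le(x-x_0)^2M(y)$ for all $y$ and all $x\in\mathcal X$.

**(A3)** $F$ is continuous. Near $q$ it has a density bounded away from zero and infinity.

**(A4)** One of the following holds.

 (a) The conditional law of $Y_t$ given $X_t$ and $\{(Y_s,X_s):s<t\}$ is $F(\cdot|X_t)$, and $\int_0^\infty y^{2/3}M(y)dy<\infty$.

 (b) $\int_0^\infty y^{r-1}M(y)dy<\infty$ for some $r$ with $r(1-2\delta)>5/3$.

For the optimality results we use bounded relative curvature, with a given constant $L>0$.

**(B)** For some $\dot S$, we have $|R(y,x)|\le\frac L2(x-x_0)^2S(y)$ for all $y$ and all $x\in\mathcal X$.

Under (B), the inequalities $S(y|x_0\pm b_0)\ge0$ give $|\dot S|\le CS$. Hence (A2) holds with $M=CS$, and the integrability requirements in (A4) become moment conditions at $x_0$.

As an example, let $Y_t=\mu(X_t)+\sigma(X_t)\epsilon_t$, where $\mu$ and $\sigma>0$ are twice continuously differentiable and $\epsilon_t$ is independent of $X_t$ and of the past. This includes ARCH(1) with $X_t=Y_{t-1}$. A Student distribution function $G$ satisfies
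$$
(1+|s|)G'(s)+(1+|s|)^2|G''(s)|\le C\{1-G(s)\}.
$$
So Student errors with more than $5/3$ degrees of freedom give (B), (A3) and (A4)(a). Gaussian errors give (A2)-(A4), but in general not (B).

**Theorem 1.** *Under (A1)-(A4),*
$$
\check m-m=(nh)^{-1/2}U_n+h^2B_n,\qquad U_n\xrightarrow dN\Big(0,\frac J{p^2g(x_0)}\Big),\qquad B_n=O_p(1).
$$
*In addition:*

*(i) If $S^{(2)}(y)=\lim_{x\to x_0}2R(y,x)/(x-x_0)^2$ exists for every $y$, then $B_n\xrightarrow p(6p)^{-1}\int_q^\infty S^{(2)}D^{2/3}dy$.*

*(ii) If (B) holds, then $|B_n|\le LJ/(6p)+o_p(1)$.*

*(iii) $\widehat J=\int_{\widehat q}^\infty\widehat S_h\widehat D^{2/3}dy$ and $\widehat g=(2nh)^{-1}\sum_tI(|X_t-x_0|\le h)$ are consistent for $J$ and $g(x_0)$.*

Fix $\tau\in(0,1/2)$ and let $z=\Phi^{-1}(1-\tau)$. Under the conditions of (ii), each endpoint of the interval
$$
\check m\pm p^{-1}\Big\{\frac{L\widehat Jh^2}6+z\Big(\frac{\widehat J}{nh\widehat g}\Big)^{1/2}\Big\}
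$$
is on the wrong side of $m$ with asymptotic probability at most $\tau$. No observation is trimmed and no tail index is estimated.

We next show that no estimator does better. Fix a design density $g$ as in (A1). Fix a distribution $F_0$ with density $f_0$ that satisfies (A3) and $\int y_+dF_0<\infty$. Let $\varepsilon_n\to0$ with $n^{2/5}\varepsilon_n\to\infty$. Let $\mathcal P_n$ be the set of laws of i.i.d. samples with design density $g$ that satisfy (B), and whose conditional density at $x_0$ satisfies
$$
|f(y|x_0)-f_0(y)|\le\varepsilon_nf_0(y)\quad\text{for all }y.
$$
Write $m_P$ for the CES under $P$. The *radius* of an estimator $T_n$ is
$$
\rho_n(T_n)=\inf\big\{\rho\ge0:\ P(T_n>m_P+\rho)\le\tau\text{ and }P(T_n<m_P-\rho)\le\tau\text{ for all }P\in\mathcal P_n\big\}.
$$
This is the half-length of the shortest equal-tailed fixed-length interval centered at $T_n$. In Theorems 2 and 3, the quantities $q$, $D$ and $J$ are those of $F_0$.

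**Theorem 2.** *With the infimum taken over all estimators,*
$$
\lim_{n\to\infty}n^{2/5}\inf_{T_n}\rho_n(T_n)=\rho^*:=\frac5{4p}\left\{\frac{2Lz^4J^3}{3g(x_0)^2}\right\}^{1/5}\in(0,\infty].
$$
*The limit is finite if and only if $\int y_+^{5/3}dF_0<\infty$. In that case $n^{2/5}\rho_n(\check m)\to\rho^*$ when*
$$
a^5=\frac{9z^2}{4L^2Jg(x_0)}. \tag{3}
$$

The optimal shape of the bandwidth function does not involve $L$, $\tau$ or $g$, and (2) estimates it from the data. Only the scalar $a$ depends on these quantities. Theorem 2 treats $a$ as nonrandom.

## 4 Single bandwidth estimators

Let $K$ and $W$ be symmetric, bounded and compactly supported densities. Let $h_1\to0$ and $h_0\to0$ be nonrandom bandwidths, and put $K_t=K\{(X_t-x_0)/h_1\}$. The normalized WNW weights are
$$
v_t=\frac{p_tK_t}{\sum_sp_sK_s},
$$
where the probabilities $p_t$ maximize $\sum_t\log p_t$ subject to $\sum_tp_t(X_t-x_0)K_t=0$.

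Let $\widehat q_1$ be the lower $(1-p)$-quantile of the distribution with mass $v_t$ at $Y_t$. The WNW estimator of Kato (2012) is
$$
\widehat m=\frac{\sum_tv_tY_tI(Y_t\ge\widehat q_1)}{\sum_tv_tI(Y_t\ge\widehat q_1)}.
$$
The double kernel estimator $\widetilde m$ of Cai and Wang (2008) is the expected shortfall of the density $\sum_tv_th_0^{-1}W\{(y-Y_t)/h_0\}$.

For $Y\sim F_0$, put $Z=(Y-q)_+$ and
$$
\kappa=\frac{27}{125}\cdot\frac{\mathrm E[Z]\{\mathrm{var}(Z)\}^2}{J^3}.
$$

**Theorem 3.** *In the setting of Theorem 2, suppose that $J<\infty$. Then $1<\kappa\le\infty$, and for all $K,W,h_1,h_0$ as above,*
$$
\liminf_{n\to\infty}n^{2/5}\rho_n(T_n)\ge\kappa^{1/5}\rho^*\qquad\text{for }T_n=\widehat m\text{ and }T_n=\widetilde m.
$$
*If $\mathrm{var}(Z)=\infty$, then $n^{2/5}\rho_n(T_n)\to\infty$ also for every estimator that, for some fixed $A$, uses only the responses with $|X_t-x_0|\le An^{-1/5}$.*

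The last statement shows that trimming or local polynomial fitting within a window of the usual order cannot replace the growing bandwidth.

A factor $\kappa^{1/5}$ in the radius corresponds to a factor $\kappa^{1/2}$ in the sample size. To see how large it is, suppose that $1-F_0$ is regularly varying with index $-\beta$, where $\beta>2$. For $0<k<\beta$, as $p\to0$,
$$
\frac{\mathrm E[Z^k]}{pq^k}\to\frac{\Gamma(1+k)\Gamma(\beta-k)}{\Gamma(\beta)}.
$$
Also $\mathrm{var}(Z)\sim\mathrm E[Z^2]$ and $5J/3\sim\mathrm E[Z^{5/3}]$. Hence
$$
\kappa\to\frac{4\,\Gamma(\beta-1)\Gamma(\beta-2)^2}{\Gamma(8/3)^3\,\Gamma(\beta-5/3)^3}.
$$

| Tail index $\beta$ | 4 | 3 | 2.5 | $5/3<\beta<2$ |
|---|---|---|---|---|
| Limit of $\kappa^{1/2}$ | 1.18 | 1.28 | 1.51 | $\infty$ |

These comparisons are asymptotic and concern the worst case over $\mathcal P_n$. We do not study finite sample performance.

## A Appendix

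We take $x_0=0$ and write $g_0=g(0)$. The letters $C$ and $c$ denote positive constants that may change from line to line. Note that $h^2\asymp(nh)^{-1/2}\asymp n^{-2/5}$.

We use two standard inequalities (Fan and Yao, 2005, Section 2.6). For real variables bounded by one and separated by $j$ time steps, $|\mathrm{cov}|\le4\alpha(j)$. For $k$ complex variables bounded by one and measurable with respect to successive blocks separated by at least $j$ steps, the expectation of the product differs from the product of the expectations by at most $16k\alpha(j)$.

### A.1 Proof of Theorem 1

For use in Theorem 2, we allow the law of the data to depend on $n$. We require that $g$, $M$ and the constants and neighborhoods in (A1)-(A4) be fixed, and that $F$ converge uniformly to a limit satisfying (A3). Then $q$, $D$ and $J$ converge, and limits below refer to the limiting distribution.

By (A4) and monotonicity, $M(y)=o(y^{-5/3})$. We can therefore choose $y_n\to\infty$ with
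$$
y_n=o(n^{3/5}),\qquad nM(y_n)\to0,\qquad\int_{y_n}^\infty M(y)dy=o(h^2). \tag{4}
$$
Put
$$
\ell_n(y)=\{d_n+D(y)\}^{1/3},\qquad b(y)=h\ell_n(y),\qquad\mathcal B_n=[b_-,b_+]=[hd_n^{1/3}/2,\ 2b(y_n)].
$$
Then $b_+\to0$, and $h\in\mathcal B_n$ for large $n$.

In Lemmas 1 and 2, $\zeta_t=\zeta(Y_t,X_t)$ satisfies $|\zeta_t|\le1$, and $\mathrm E[|\zeta_t|\,|X_t]\le\pi\le1$ on $\{X_t\in\mathcal X\}$.

**Lemma 1.** *Suppose that $\zeta_t=0$ unless $X_t$ lies in a subset of $\mathcal X$ of Lebesgue measure $\Delta$. Then*
$$
\mathrm{var}\Big(\sum_{t=1}^n\zeta_t\Big)\le Cn\Delta\pi^{1-2\delta},\qquad\sum_{j\ge1}|\mathrm{cov}(\zeta_1,\zeta_{1+j})|\le C\Delta^{2-2\delta}.
$$

*Proof.* We have $\mathrm{var}(\zeta_1)\le C\Delta\pi$ and $|\mathrm{cov}(\zeta_1,\zeta_{1+j})|\le C\min\{\Delta\pi,\Delta^2,\alpha(j)\}$. Bound the minimum by a weighted geometric mean. The exponents $(1-2\delta,\delta,\delta)$ give the first claim, and $(0,1-\delta,\delta)$ give the second. □

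**Lemma 2.** *Let $0\le s<s+\Delta\le b_0$, and let $H(b)$ be $\sum_t\zeta_tI(s<|X_t|\le b)$ minus its mean. Then*
$$
\mathrm E\sup_{s\le b\le s+\Delta}|H(b)|\le C\min\{n\Delta\pi,(n\Delta)^{3/4}\}.
$$

*Proof.* The first bound is the triangle inequality, and it implies the second when $n\Delta\le1$. Otherwise split $(s,s+\Delta]$ into $k=\lceil(n\Delta)^{1/2}\rceil$ equal cells. Let $H_i$ be the increment of $H$ over cell $i$, and let $N_i$ be the number of $|X_t|$ in that cell. Then
$$
\sup|H|\le\sum_i|H_i|+\sum_i|N_i-\mathrm EN_i|+2\max_i\mathrm EN_i.
$$
By Lemma 1, the right side has mean at most $Ck(n\Delta/k)^{1/2}+Cn\Delta/k\le C(n\Delta)^{3/4}$. □

**Lemma 3.** *On an event $\Omega_n$ with $\mathrm P(\Omega_n)\to1$, the weights exist for all $b\in\mathcal B_n$ and satisfy*
$$
w_t(b)=\frac{\gamma_bI(|X_t|\le b)}{2nbg_0(1+\lambda_bX_t/b)},\qquad|\lambda_b|+|\gamma_b-1|\le C(b+n^{-1/10}).
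$$
*Uniformly in $b\in\mathcal B_n$, we have $b^{-2}\sum_tw_t(b)X_t^2\xrightarrow p1/3$, and $\widehat S_b(y)-S(y)\xrightarrow p0$ for any nonrandom sequence of levels $y$.*

*Proof.* Put $u_t=X_t/b$ and $A_j(b)=(2nbg_0)^{-1}\sum_tu_t^jI(|u_t|\le1)$. Cover $\mathcal B_n$ by $O(\log n)$ intervals $[\Delta/2,\Delta]$. On each of them apply Lemma 2 with $s=0$ and $\zeta_t=(X_t/\Delta)^jI(|X_t|\le\Delta)$. For $j=0,1,2$ this gives
$$
\mathrm E\sup_{b\in\mathcal B_n}|A_j(b)-\mathrm EA_j(b)|\le C(\log n)(nb_-)^{-1/4}=o(n^{-1/10}).
$$
Since $g$ is Lipschitz, with probability tending to one $A_0,A_1,A_2$ are within $C(b+n^{-1/10})$ of $1,0,1/3$ for all $b\in\mathcal B_n$. Call this event $\Omega_n$.

With sums taken over the window,
$$
\frac1{2nbg_0}\sum\frac{u_t}{1+\lambda u_t}=A_1-\frac\lambda{2nbg_0}\sum\frac{u_t^2}{1+\lambda u_t}.
$$
On $\Omega_n$, for $|\lambda|\le1/2$ and large $n$, the factor multiplying $-\lambda$ is at least $2A_2/3\ge1/5$. So the left side has a root $\lambda_b$ with $|\lambda_b|\le5|A_1|$. At this root, $\sum(1+\lambda_bu_t)^{-1}=2nbg_0A_0$. The stated weights with $\gamma_b=1/A_0$ thus satisfy (1) and the Lagrange conditions, and they are the maximizer by strict concavity.

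The weights in the window are uniformly $\{1+o(1)\}/(2nbg_0)$, which gives the claim on $\sum w_t(b)X_t^2$. For the last claim, repeat the covering argument with $\zeta_t=I(Y_t>y)$, and use that (A2) implies $|S(y|x)-S(y)|\le C|x|$. □

Define
$$
e_t(y)=I(Y_t>y)-S(y|X_t),\qquad V_j(b,y)=\frac1{2nbg_0}\sum_t(X_t/b)^jI(|X_t|\le b)e_t(y),
$$
and $\bar R(b,y)=\sum_tw_t(b)R(y,X_t)$. By (1) and a geometric series, on $\Omega_n$,
$$
\widehat S_b(y)-S(y)=\gamma_b\sum_{j\ge0}(-\lambda_b)^jV_j(b,y)+\bar R(b,y).
$$
Hence, for large $n$ and all $b\in\mathcal B_n$,
$$
|\widehat S_b(y)-S(y)-\bar R(b,y)-V_0(b,y)|\le C(b+n^{-1/10})\sum_{j\ge0}4^{-j}|V_j(b,y)|. \tag{5}
$$

Note that $\mathrm E[e_t(y)|X_t]=0$, and that $\mathrm E[|e_t(y)|\,|X_t]\le2M(y)$ when $X_t\in\mathcal X$. Let $M_*=M$ in case (A4)(a), and $M_*=M^{1-2\delta}$ in case (b). In both cases $M_*$ is bounded and $M_*(y)=O(y^{-5/3})$. For nonrandom $b$, uniformly in $j$,
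$$
\mathrm E|V_j(b,y)|\le C\min\{M(y),\ (nb)^{-1/2}M_*(y)^{1/2}\}. \tag{6}
$$
The first bound is the triangle inequality. The second holds in case (a) because the summands are martingale differences, and in case (b) by Lemma 1.

**Lemma 4.** *$\widehat q-q=O_p(h^2)$ and $\sup_y|\widehat D(y)-D(y)|/\{1+(y-q)_+\}=O_p(h^2)$.*

*Proof.* By (5), (6) and (A2),
$$
\mathrm E\big[|\widehat S_h(y)-S(y)|I(\Omega_n)\big]\le C\min\{M(y),\ h^2M_*(y)^{1/2}\}. \tag{7}
$$
For fixed $s>0$ and large $n$, (A3) gives $|S(q\pm sh^2)-p|\ge csh^2$. Markov's inequality then yields $\mathrm P(|\widehat q-q|>sh^2)\le C/s+o(1)$. Next,
$$
|\widehat D(y)-D(y)|\le|\widehat q-q|+\{1+(y-q)_+\}\int_q^\infty\frac{|\widehat S_h(v)-S(v)|}{1+v-q}dv,
$$
and the integral is $O_p(h^2)$ by (7). □

By Lemma 4, the following event has limiting probability as close to one as we wish when the constant $s$ is large:
$$
\Big|\frac{\widehat b(y)}{b(y)}-1\Big|\le\eta_n(y):=sh^2\,\frac{1+y-q}{d_n+y-q}\qquad\text{for all }y\in[q,y_n]. \tag{8}
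$$
Here $\eta_n(y)\le sh^2\log n$, and $\eta_n(y)\le2sh^2$ for $y\ge q+1$. On this event, $\widehat b(y)\in\mathcal B_n$ for all $y\le y_n$.

**Lemma 5.**
$$
\int_q^{y_n}\big|\widehat S_{\widehat b(y)}(y)-S(y)-\bar R(\widehat b(y),y)-V_0(b(y),y)\big|dy=o_p(h^2).
$$

*Proof.* Fix $s$. Write $b=b(y)$ and $\eta=\eta_n(y)$, and take $n$ so large that $\eta\le1/10$. Let
$$
\omega_j(y)=\sup\{|V_j(b',y)-V_j(b,y)|:\ |b'/b-1|\le\eta\}.
$$
On $\Omega_n$ and the event (8), inequality (5) bounds the integrand by
$$
C\sum_{j\ge0}4^{-j}\big\{\omega_j(y)+(b+n^{-1/10})|V_j(b,y)|\big\}. \tag{9}
$$

To control $\omega_j$, write
$$
V_j(b',y)=\Big(\frac b{b'}\Big)^{j+1}\Big[V_j(b,y)+\frac1{2nbg_0}\sum_t\Big(\frac{X_t}b\Big)^j\{I(|X_t|\le b')-I(|X_t|\le b)\}e_t(y)\Big].
$$
We have $|(b/b')^{j+1}-1|\le C2^j\eta$, and $(b/b')^{j+1}|X_t/b|^j\le C2^j$ in every nonzero summand. Apply (6), and Lemma 2 with $\Delta=2\eta b$, to obtain
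$$
\mathrm E\omega_j(y)\le C2^j\min\{\eta M(y),\ \eta^{3/4}(nb)^{-1/4}\}.
$$
The second entry of the minimum is $O(n^{-1/2}\log n)=o(h^2)$, uniformly in $y$. The first is at most $2sh^2M(y)$ for $y\ge q+1$. By dominated convergence,
$$
\sum_j4^{-j}\int_q^{y_n}\mathrm E\omega_j(y)dy=o(h^2).
$$

By (6), the integral of the remaining part of (9) has mean at most
$$
C\Big(\frac hn\Big)^{1/2}\int_q^{y_n}(1+y-q)^{1/6}M_*^{1/2}dy+\frac{Cn^{-1/10}}{(nh)^{1/2}}\int_q^{y_n}(y-q)^{-1/6}M_*^{1/2}dy.
$$
This is $O(n^{-3/5}y_n^{1/3})+O(n^{-1/2}\log n)$, which is $o(h^2)$ by (4). □

**Lemma 6.** *$(nh)^{1/2}\int_q^{y_n}V_0(b(y),y)dy\xrightarrow dN(0,J/g_0)$.*

*Proof.* For $q\le s<s'\le y_n$, put
$$
\xi_t(s,s')=\int_s^{s'}\frac{I\{|X_t|\le b(y)\}}{2\ell_n(y)}e_t(y)dy.
$$
The part of the statistic that comes from $(s,s')$ is $g_0^{-1}(nh)^{-1/2}\sum_t\xi_t(s,s')$. For $v\le y$ we have $b(v)\le b(y)$ and $\mathrm E[e_t(v)e_t(y)|X_t=x]=F(v|x)S(y|x)$. Therefore
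$$
\frac{\mathrm E\xi_t(s,s')^2}h=\int_s^{s'}\frac1{\ell_n(y)}\int_s^y\Big\{\frac1{2b(v)}\int_{-b(v)}^{b(v)}F(v|x)S(y|x)g(x)dx\Big\}dv\,dy. \tag{10}
$$

Fix a large $\bar y$, and consider first the part that comes from $(\bar y,y_n)$. In case (a) its summands are uncorrelated, so by (10) its second moment is at most
$$
C\int_{\bar y}^\infty(y-q)^{2/3}M(y)dy.
$$
In case (b), (6) bounds its first absolute moment by
$$
C\int_{\bar y}^\infty y^{-1/6-r(1-2\delta)/2}dy.
$$
By (A4), the relevant bound tends to zero as $\bar y\to\infty$, uniformly in $n$.

Now let $\xi_t=\xi_t(q,\bar y)$ and $J(\bar y)=\int_q^{\bar y}SD^{2/3}dy$. The $\xi_t$ are centered and uniformly bounded, and they vanish unless $|X_t|\le Ch$. By (10), $h^{-1}\mathrm E\xi_t^2\to g_0J(\bar y)$. By Lemma 1, the sum of $\xi_t$ over any $k$ indices has variance $k\{\mathrm E\xi_1^2+O(h^{4/3})\}$.

Split $\{1,\dots,n\}$ into blocks of length $\lfloor n^{1/3}\rfloor$ separated by gaps of length $\lfloor n^{1/4}\rfloor$. The gaps and the final incomplete block contain $o(n)$ indices, so their contribution is negligible. Since $\alpha$ is nonincreasing, (A1) gives $\alpha(j)=O(j^{-3})$. Replacing the blocks by independent copies therefore changes the characteristic function by $O(n^{2/3-3/4})=o(1)$. Each block sum, divided by $(nh)^{1/2}$, is bounded by $Cn^{1/3-2/5}\to0$, so Lindeberg's condition holds.

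The part from $(q,\bar y)$ thus converges to $N(0,J(\bar y)/g_0)$. Letting $\bar y\to\infty$ finishes the proof. □

*Proof of Theorem 1.* With probability at least $1-nM(y_n)\to1$, no observation has both $X_t\in\mathcal X$ and $Y_t>y_n$. Hence, with probability tending to one,
$$
p(\check m-m)=\int_{\widehat q}^q\{\widehat S_{\widehat b(y)}(y)-p\}dy+\int_q^{y_n}\{\widehat S_{\widehat b(y)}(y)-S(y)\}dy-\int_{y_n}^\infty S(y)dy.
$$
The last term is $o(h^2)$ by (4).

For the first term, fix $\eta>0$. With probability tending to one, for all $y$ between $\widehat q$ and $q$,
$$
\inf_{b\in\mathcal B_n}\widehat S_b(q+\eta)\le\widehat S_{\widehat b(y)}(y)\le\sup_{b\in\mathcal B_n}\widehat S_b(q-\eta).
$$
By Lemma 3 and (A3), the integrand of the first term is uniformly $o_p(1)$. By Lemma 4, that term is $o_p(h^2)$.

Applying Lemmas 5 and 6 to the middle term gives the stated decomposition, with
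$$
B_n=\frac1{ph^2}\int_q^{y_n}\bar R(\widehat b(y),y)dy.
$$
By Lemma 3 and (8), uniformly in $y\in[q,y_n]$,
$$
h^{-2}\sum_tw_t(\widehat b(y))X_t^2=\{1/3+o_p(1)\}\{d_n+D(y)\}^{2/3}.
$$
With (A2) and (A4) this gives $B_n=O_p(1)$, and with (B) it gives (ii). It also gives (i) by dominated convergence, because $\sup_{0<|x|\le b_+}|R(y,x)/x^2-S^{(2)}(y)/2|$ tends to zero and is at most $2M(y)$.

For (iii), we have $\widehat g=g_0A_0(h)\xrightarrow pg_0$. Further,
$$
|\widehat J-J|\le|\widehat q-q|^{5/3}+\int_q^\infty|\widehat S_h-S|\widehat D^{2/3}dy+\int_q^\infty S|\widehat D-D|^{2/3}dy.
$$
The first and third terms are $o_p(1)$ by Lemma 4. The second is $o_p(1)$ by the bound $\widehat D(y)\le(y-\widehat q)_+$, inequality (7) and dominated convergence. □

### A.2 Proof of Theorem 2

From now on $S_0=1-F_0$. For a distribution $G$ with $\int y_+dG<\infty$, let $\bar G=1-G$, let $q_G$ be its lower $(1-p)$-quantile, and let $\mathrm{ES}(G)$ be its expected shortfall.

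The convex function $v\mapsto v+p^{-1}\int_v^\infty\bar G$ has subgradient $1-\bar G(v)/p$, and it attains its minimum $\mathrm{ES}(G)$ at $q_G$ (Rockafellar and Uryasev, 2002). For two such distributions $G$ and $H$, it follows that
$$
0\le p^{-1}\int_{q_H}^\infty(\bar G-\bar H)dy-\{\mathrm{ES}(G)-\mathrm{ES}(H)\}\le p^{-1}|q_G-q_H|\,|\bar G(q_H)-p|. \tag{11}
$$

**Lemma 7.** *Let $h=an^{-1/5}$, and let $\theta(u,y)$ be bounded with $\int\theta(u,y)f_0(y)dy=0$ for all $u$. Suppose that the laws $P_\pm$ with conditional densities $f_0(y)\{1\pm h^2\theta(x/h,y)\}$ belong to $\mathcal P_n$ for large $n$. Let $A<\infty$, and suppose that either $\theta(u,\cdot)=0$ for $|u|>A$, or $T_n$ ignores the responses with $|X_t|>Ah$. If*
$$
0<\iota^2:=a^5g_0\int_{-A}^A\int\theta(u,y)^2f_0(y)dy\,du<z^2,
$$
*then $\liminf n^{2/5}\rho_n(T_n)\ge a^2\dot m$, where $\dot m=p^{-1}\int(y-q)_+\theta(0,y)f_0(y)dy$.*

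*Proof.* By (11) with $H=F_0$, we have $m_{P_\pm}=\mathrm{ES}(F_0)\pm h^2\dot m+o(h^2)$.

The log likelihood ratio of $P_+$ to $P_-$, for the data that $T_n$ may use, is
$$
\sum_tI(|X_t|\le Ah)\{2h^2\theta(X_t/h,Y_t)+O(h^6)\}.
$$
By Lindeberg's theorem it converges under $P_\pm$ to $N(\pm2\iota^2,4\iota^2)$. By the Neyman-Pearson lemma, the smallest sum of the two error probabilities of a test tends to $2\Phi(-\iota)>2\tau$.

If $\rho_n(T_n)<(m_{P_+}-m_{P_-})/2$, then comparing $T_n$ with the midpoint of $m_{P_-}$ and $m_{P_+}$ gives a test with both error probabilities at most $\tau$. This is impossible for large $n$. □

*Proof of Theorem 2.* We begin with the lower bound. Fix $\bar y>q$ and $0<\gamma<2L/3$. Put $\ell=D^{1/3}$ and
$$
\theta(u,y)=\gamma\int_q^{\bar y}\frac{I\{|u|\le\ell(v)\}}{2\ell(v)}\{I(y>v)-S_0(v)\}dv.
$$
This function is bounded and centered, and it vanishes for $|u|>\ell(\bar y)$. We use two identities. The first is
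$$
\int_y^\infty\{I(s>v)-S_0(v)\}f_0(s)ds=F_0(v\wedge y)S_0(v\vee y)\le F_0(v)S_0(y). \tag{12}
$$
The second follows from $D'=F_0$:
$$
\int_q^y\frac{F_0(v)}{2\ell(v)}dv=\frac34\ell(y)^2,\qquad y\ge q. \tag{13}
$$

By (12) and (13), the conditional survival functions under $P_\pm$ satisfy
$$
|S_\pm(y|x)-S_\pm(y|0)|\le\gamma h^2S_0(y)\int_{\{v>q:\ \ell(v)<|x|/h\}}\frac{F_0(v)}{2\ell(v)}dv=\frac{3\gamma}4x^2S_0(y).
$$
Since $3\gamma/4<L/2$ and $S_\pm(y|0)\ge(1-Ch^2)S_0(y)$, condition (B) holds with $\dot S=0$ for large $n$. Also $h^2=o(\varepsilon_n)$. Hence $P_\pm\in\mathcal P_n$ for large $n$.

The calculation that gave (10) shows that $\iint\theta^2f_0\,dy\,du=\gamma^2J(\bar y)$. Next, by (12),
$$
p\dot m\ge\gamma\int_q^{\bar y}\int_q^{\bar y}\frac{F_0(v\wedge y)S_0(v\vee y)}{2\ell(v)}dv\,dy=\gamma\Big(\frac34+\frac12\Big)J(\bar y).
$$
Here the region $v<y$ contributes $3J(\bar y)/4$ by (13), and the region $y<v$ contributes $J(\bar y)/2$ by the definition of $D$.

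Lemma 7 now gives, for every sequence of estimators,
$$
\liminf n^{2/5}\rho_n(T_n)\ge\frac{5a^2\gamma J(\bar y)}{4p}\qquad\text{whenever }a^5<\frac{z^2}{\gamma^2g_0J(\bar y)}.
$$
Let $a$ increase to this bound, and then let $\gamma\uparrow2L/3$ and $\bar y\to\infty$. The right side tends to $\rho^*$, whether or not $J$ is finite.

For the upper bound, let $J<\infty$ and take any sequence $P_n\in\mathcal P_n$. It satisfies the standing assumptions of Section A.1, with $M=CS_0$ and case (a) of (A4). So Theorem 1(ii) holds along this sequence. As the sequence is arbitrary,
$$
\limsup n^{2/5}\rho_n(\check m)\le\frac1p\Big\{\frac{LJa^2}6+z\Big(\frac J{ag_0}\Big)^{1/2}\Big\}.
$$
At the value (3), the right side equals $\rho^*$. □

### A.3 Proof of Theorem 3

We first show that $\kappa>1$. The map $D$ is an increasing bijection from $[q,\infty)$ to $[0,\infty)$. Define a measure $\nu$ on $(0,\infty)$ by
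$$
\nu\big((D(y),\infty)\big)=S_0(y)/F_0(y),\qquad y\ge q.
$$
It is finite, nonzero and atomless. Its moments are $\nu_k=k\int_q^\infty S_0D^{k-1}dy$. In particular,
$$
\nu_1=\mathrm E[Z],\qquad\nu_{5/3}=5J/3,\qquad\nu_2=2\iint_{q<v<y}F_0(v)S_0(y)dv\,dy=\mathrm{var}(Z).
$$
Thus $\kappa=\nu_1\nu_2^2/\nu_{5/3}^3$. This exceeds one by Hölder's inequality, since $\nu$ is not a point mass.

For the bound on the radius, it suffices to consider subsequences along which $n^{1/5}h_1\to a_1\in[0,\infty]$.

*Case 1: $a_1=0$, or $a_1<\infty$ and $\mathrm{var}(Z)=\infty$.* The estimator ignores the responses with $|X_t|>An^{-1/5}$ for some finite $A$. If $a_1=0$, then $A$ can be taken arbitrarily small.

For $s>0$, put $\sigma_s^2=\mathrm{var}(Z\wedge s)$. Apply Lemma 7 with $a=1$ and
$$
\theta(u,y)=\gamma\{(y-q)_+\wedge s-\mathrm E[Z\wedge s]\}.
$$
Condition (B) holds because $\theta$ does not depend on $u$. We have $\iota^2=2Ag_0\gamma^2\sigma_s^2$ and $p\dot m=\gamma\,\mathrm{cov}(Z,Z\wedge s)\ge\gamma\sigma_s^2$. Letting $\iota\uparrow z$ gives
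$$
\liminf n^{2/5}\rho_n(T_n)\ge\frac{z\sigma_s}{p(2Ag_0)^{1/2}}.
$$
The right side tends to infinity as $A\to0$ in the first situation, and as $s\to\infty$ in the second. This also proves the last assertion of the theorem.

*Preparation for the other cases.* Now let $a_1>0$. Put $\psi(y)=1$ for $y>q$, and $\psi(y)=-p/(1-p)$ for $y\le q$. Let $Q_\pm$ have conditional densities
$$
f_0(y)\{1\pm\tfrac L2\min(x^2,b_1^2)\psi(y)\},
$$
where $b_1>0$ is so small that the factor in braces lies in $[1/2,3/2]$. We have $0\le\int_y^\infty\psi f_0\le S_0(y)$ for all $y$. So both laws belong to $\mathcal P_n$, and given $X$ the response is stochastically larger under $Q_+$. Both laws have CES equal to $\mathrm{ES}(F_0)$.

Apply the root argument of Lemma 3 to $(X_t/h_1)K_t$ in place of $u_t$, at the single bandwidth $h_1$. By the law of large numbers and the symmetry of $K$, the multiplier is $o_p(1)$. Hence $v_t=\{1+o_p(1)\}K_t/(nh_1g_0)$ uniformly in $t$, and
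$$
\max_tv_t=O_p\Big(\frac1{nh_1}\Big),\qquad h_1^{-2}\sum_tv_tX_t^2\xrightarrow p\int u^2K,\qquad nh_1\sum_tv_t^2\xrightarrow p\frac{\int K^2}{g_0}. \tag{14}
$$

Let $\widehat G$ be the distribution with mass $v_t$ at $Y_t$, convolved with the law of $h_0\xi$, where $\xi\sim W$. For the WNW estimator, set $h_0=0$. Under $Q_\pm$, Chebyshev's inequality given the design shows that $\widehat G(y)\xrightarrow pF_0(y)$ for each $y$. Hence $q_{\widehat G}\xrightarrow pq$.

By definition, $\widetilde m=\mathrm{ES}(\widehat G)$. For the WNW estimator, there are almost surely no ties, so
$$
\widehat m-\widehat q_1=\frac p{\widehat p}\{\mathrm{ES}(\widehat G)-\widehat q_1\},\qquad\widehat p=\sum_tv_tI(Y_t\ge\widehat q_1)\in[p,\ p+\max_tv_t].
$$
The term in braces is $O_p(1)$. In both cases, therefore, $T_n=\mathrm{ES}(\widehat G)+o_p(h_1^2)$.

*Case 2: $a_1=\infty$.* Couple the samples from $Q_+$ and $Q_-$ so that they share the design, the triples $(X_t,Y_t^+,Y_t^-)$ are independent, and $Y_t^+\ge Y_t^-$. Fix $\eta>0$ with $S_0(q+2\eta)>0$. Apply the first inequality in (11) with $H=\widehat G_+$ and $G=\widehat G_-$. Since $q_{\widehat G_+}\xrightarrow pq$ and $h_0\xi\to0$ uniformly, with probability tending to one,
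$$
p\{\mathrm{ES}(\widehat G_+)-\mathrm{ES}(\widehat G_-)\}\ge\sum_tv_t\int_{q+\eta}^{q+2\eta}\{I(Y_t^+>y)-I(Y_t^->y)\}dy.
$$
Given the design, the right side has mean $L\sum_tv_tX_t^2\int_{q+\eta}^{q+2\eta}S_0$. Its variance is at most $\eta^2\sum_tv_t^2$, which is $o_p(h_1^4)$ because $nh_1^5\to\infty$.

By (14), $T_n^+-T_n^-\ge ch_1^2$ with probability tending to one. On the other hand, the two laws have the same CES, so $T_n^+-T_n^-\le2\rho_n(T_n)$ with probability at least $1-2\tau>0$. Hence $\rho_n(T_n)\ge ch_1^2/2$ for large $n$, and $n^{2/5}\rho_n(T_n)\to\infty$.

*Case 3: $0<a_1<\infty$ and $\mathrm{var}(Z)<\infty$.* Let $H_n$ be $F_0$ convolved with the law of $h_0\xi$, and put $q_n=q_{H_n}$. Then $q_n\to q$. Computing the mean and variance given the design shows that $1-\widehat G(q_n)-p=O_p(n^{-2/5})$. So (11) gives
$$
T_n-\mathrm{ES}(H_n)=p^{-1}\sum_tv_t\Big\{\varphi_n(Y_t)-\int\varphi_nf_0\Big\}+o_p(n^{-2/5}),
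$$
where $\varphi_n(y)=\mathrm E(y+h_0\xi-q_n)_+$ converges uniformly to $(y-q)_+$.

The conditional densities are at most $3f_0/2$ and $\mathrm E[Z^2]<\infty$, so Lindeberg's theorem applies given the design. By (14), under $Q_\pm$,
$$
pn^{2/5}\{T_n-\mathrm{ES}(H_n)\}\xrightarrow dN(\pm c_1a_1^2,\ c_2/a_1),
$$
where
$$
c_1=\frac L2\mathrm E[Z]\int u^2K,\qquad c_2=\frac{\mathrm{var}(Z)}{g_0}\int K^2.
$$

The centering and the true CES are the same under both laws. The $(1-\tau)$-quantile of $T_n$ under $Q_+$ exceeds its upper $\tau$-quantile under $Q_-$ by at most $2\rho_n(T_n)$. Therefore
$$
\liminf n^{2/5}\rho_n(T_n)\ge p^{-1}\{c_1a_1^2+z(c_2/a_1)^{1/2}\}\ge\frac5{4p}(4c_1c_2^2z^4)^{1/5},
$$
where the last step minimizes over $a_1$. Every symmetric density satisfies $\int u^2K\,(\int K^2)^2\ge9/125$ (Epanechnikov, 1969). Substituting this bound shows that the right side is at least $\kappa^{1/5}\rho^*$. □
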